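# Simpler proofs of the domain adaptation guarantees for $(\epsilon,\gamma)$-good similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity function is good for a classification problem when most instances are, on average, more similar to landmarks of their own class than to the others. Dhouib and Redko bounded the loss of goodness caused by a change of domain in terms of a divergence and a worst margin term, and showed how to estimate the latter from data. In this paper, we give short, self-contained proofs of both theorems. The transfer bound follows by integrating one pointwise inequality, with no preparatory lemma. The estimation bound follows from Hoeffding's inequality at a single point, with no uniform convergence, symmetrization or Taylor expansion. Both proofs give stronger statements than the original ones. In particular, the Rademacher complexity can be deleted from the estimation bound.

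## 1 Introduction

Many classifiers label an instance by comparing it with a set of reference points, called landmarks. The theory of good similarity functions of Balcan, Blum and Srebro [2] explains when this works: if the average signed similarity to the landmarks has a small hinge loss, then the similarities to a random set of landmarks are features that admit a good linear separator.

Dhouib and Redko [1] extended this theory to domain adaptation, where training and test data have different distributions. Their main result [1, Theorem 2], which contains [1, Lemma 1], bounds the target goodness using the source goodness, an $L_1$ or $\chi^2$ divergence, and the largest loss of a single instance. Their second theorem [1, Theorem 3], which has the longer proof, bounds this largest loss by its empirical counterpart. The survey [3] places their work among other adaptation bounds. We know of no simpler proofs than those in the supplement of [1], and we take these as our point of comparison.

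In this paper, we prove both theorems at full strength, using one observation for each. For the first, we transport the *minimum* of the source and target losses, which handles the change of data and the change of landmarks together. For the second, we use the fact that only a *lower* bound on a supremum computed from sampled landmarks is needed, and one fixed point can witness such a bound. The latter idea is well known in stochastic programming [4, 5]. No result of [1] is used in our proofs.

Section 2 fixes the notation. Section 3 states the transfer bound and Section 4 the estimation bound, each followed by a comparison with earlier work. Section 5 concludes. Complete proofs are in the Supplementary material at the end.

## 2 Preliminaries

We work in the setting of [1]. Instances $x\in\mathcal X\subset\mathbb R^d$ have labels $y=f(x)\in\{-1,1\}$, with the same $f$ in every domain. We fix a similarity $K:\mathcal X\times\mathcal X\to[-1,1]$ and a margin $0<\gamma\le1$. We write $t_+=\max(t,0)$ and $[\cdot]$ for an indicator. As in [1], all functions and suprema considered are taken to be measurable.

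For a landmark distribution $\mathcal R$, let
$$g_{\mathcal R}(x)=\mathbb E_{x'\sim\mathcal R}\big[y'K(x,x')\big],\qquad \ell_{\mathcal R}(x)=\Big(1-\frac{y\,g_{\mathcal R}(x)}{\gamma}\Big)_+ .$$
The loss is a nonincreasing, $\frac1\gamma$-Lipschitz function of the signed margin $y\,g_{\mathcal R}(x)\in[-1,1]$. In particular, any two loss values differ by at most $2/\gamma$.

**Definition 1** (Dhouib and Redko [1]). *For a data distribution $\mathcal P$, the goodness and the worst margin term of $K$ are*
$$\mathcal E_{\mathcal P,\mathcal R}=\mathbb E_{x\sim\mathcal P}\,\ell_{\mathcal R}(x),\qquad \mathcal M_{\mathcal P,\mathcal R}=\sup_{x\in\operatorname{supp}\mathcal P}\ell_{\mathcal R}(x).$$
*The similarity is $(\epsilon,\gamma)$-good for $(\mathcal P,\mathcal R)$ if $\mathcal E_{\mathcal P,\mathcal R}\le\epsilon$.*

Apart from Cauchy–Schwarz and bounded convergence, we need one classical result.

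**Hoeffding's inequality** [6]. *If $Z_1,\dots,Z_r$ are i.i.d. with values in $[-1,1]$, then for every $z>0$,*
$$\mathbb P\Big[\frac1r\sum_{i=1}^r Z_i-\mathbb EZ_1\ge z\Big]\le e^{-rz^2/2}.$$

## 3 Good similarities under a change of domain

This section concerns the main theorem of [1]. We introduce its divergences, state it, and compare the two proofs.

### 3.1 Problem setup

Let $\mathcal S$ and $\mathcal T$ be the source and target distributions, with landmark distributions $\mathcal R_1$ and $\mathcal R_2$. Let $s,t,\rho_1,\rho_2$ be their densities with respect to a dominating probability measure $\mu$, and put
$$d_1(\mathcal R_1,\mathcal R_2)=\mathbb E_\mu|\rho_1-\rho_2|.$$

The divergences between $\mathcal T$ and $\mathcal S$ in [1] count only instances of signed margin below $\gamma$, that is, of positive loss. This set depends on the landmarks, so we record them in the notation. For $i\in\{1,2\}$, let
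$$d^{(i)}_{1+,\gamma}=\mathbb E_\mu\big[(t-s)_+\,[\ell_{\mathcal R_i}>0]\big],\qquad
d^{(i)}_{\chi^2_+,\gamma}=\mathbb E_{\mathcal S}\Big[\Big(\frac{d\mathcal T}{d\mathcal S}-1\Big)_+^2\,[\ell_{\mathcal R_i}>0]\Big].$$
The second is defined when $\mathcal T\ll\mathcal S$. If it is infinite, the corresponding bound is understood to be trivial.

### 3.2 From source goodness to target goodness

**Theorem A.** *Let $K$ be $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R_1)$, and let $i,j\in\{1,2\}$. Then $K$ is $(\epsilon+\epsilon'+\epsilon'',\gamma)$-good for $(\mathcal T,\mathcal R_2)$, where*
$$\epsilon''=\frac1\gamma d_1(\mathcal R_1,\mathcal R_2),\qquad \epsilon'=d^{(i)}_{1+,\gamma}\,\mathcal M_{\mu,\mathcal R_j}.$$
*If $\mathcal T\ll\mathcal S$, one may instead take*
$$\epsilon'=\sqrt{d^{(i)}_{\chi^2_+,\gamma}\,\mathcal M_{\mathcal S,\mathcal R_j}}\ \sqrt\epsilon .$$

The statement of [1, Theorem 2] does not specify which landmarks enter the divergences, or which enter the worst margin term of the $\chi^2$ bound. Theorem A covers every choice. Since $\mathcal M_{\mathcal S,\mathcal R_j}\le\mathcal M_{\mu,\mathcal R_j}$, it implies that theorem under each reading. The case $\mathcal R_1=\mathcal R_2$ is [1, Lemma 1].

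### 3.3 Comparison with the existing proof

The proof in [1] first establishes a lemma for shared landmarks. It then passes from $(\mathcal S,\mathcal R_1)$ to $(\mathcal T,\mathcal R_1)$, and from there to $(\mathcal T,\mathcal R_2)$. This gives the case $i=j=1$, although the printed $L_1$ bound has $j=2$. Changing the landmarks first gives $i=j=2$, but replaces $\sqrt\epsilon$ by $\sqrt{\epsilon+\epsilon''}$ in the $\chi^2$ bound.

The minimum of the two losses makes the intermediate problem unnecessary. It inherits the small source mean of $\ell_{\mathcal R_1}$, as well as the upper bounds and zero sets of both losses. One inequality therefore gives all cases.

The original argument was already elementary, so the saving here is in the number of steps. We keep its use of $(t-s)_+$ and of Cauchy–Schwarz. Multiplicative adaptation bounds of this Hölder type appeared earlier in [7, 8].

## 4 Estimating the worst margin term

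We now turn to the estimation of $\mathcal M_{\mathcal S,\mathcal R}$. Let $x_1,\dots,x_m\sim\mathcal S$ and $x'_1,\dots,x'_r\sim\mathcal R$ be drawn independently, with empirical distributions $\hat{\mathcal S}$ and $\hat{\mathcal R}$. Put
$$B=\mathcal M_{\mathcal S,\hat{\mathcal R}},\qquad F(z)=\mathbb P_{x\sim\mathcal S}\big[\ell_{\hat{\mathcal R}}(x)\le z\big].$$
Both depend on the sampled landmarks but not on $x_1,\dots,x_m$.

### 4.1 A bound for all sample sizes

Our first bound needs no regularity assumption.

**Lemma B.** *For all $m,r\ge1$, every constant $u>0$, and every $\eta>0$, which may depend on the sampled landmarks,*
$$\mathbb P\big[\mathcal M_{\mathcal S,\mathcal R}>\mathcal M_{\hat{\mathcal S},\hat{\mathcal R}}+u+\eta\big]\le e^{-r\gamma^2u^2/2}+\mathbb E\big[F(B-\eta)^m\big].\tag{1}$$

The two terms correspond to the two ways of underestimating the worst loss. The landmarks may make a fixed, nearly worst instance look better than it is, or the source sample may miss all instances of nearly maximal loss.

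### 4.2 A bound without a complexity term

The second term of (1) tends to zero for fixed $\eta$ under the following condition:
$$\text{almost surely,}\quad F(B-\eta)<1\ \text{ for every }\eta>0.\tag{H}$$

**Theorem C.** *Fix $r\ge1$ and assume (H). There is a deterministic $m_0$ such that, for all $m\ge m_0$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal M_{\mathcal S,\mathcal R}\le\mathcal M_{\hat{\mathcal S},\hat{\mathcal R}}+\frac1\gamma\sqrt{\frac{2\log(2/\delta)}{r}}.\tag{2}$$

We check that this implies [1, Theorem 3]. That theorem assumes that $\mathcal T\ll\mathcal S$ and that $F$ has a first nonvanishing derivative at $B$, of order $k\ge1$. These must be left derivatives, as $F=1$ on $[B,\infty)$. Since $F$ is random, the assumption is understood to hold almost surely. The conclusion, as stated in the supplement of [1], is that for $\alpha>1$ and all large $m$, with probability at least $1-\delta$,
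$$\mathcal M_{\mathcal S,\mathcal R}\le\mathcal M_{\hat{\mathcal S},\hat{\mathcal R}}+\frac2\gamma\operatorname{Rad}_r(\mathfrak H_1(K))+\frac1{\gamma^2}\sqrt{\frac{2\log(2/\delta)}r}+b_m.\tag{3}$$
Here, with independent uniform signs $\sigma_i$,
$$\operatorname{Rad}_r(\mathfrak H_1(K))=\mathbb E\sup_{x\in\operatorname{supp}\mathcal S}\frac1r\sum_{i=1}^r\sigma_iK(x,x_i'),\qquad
b_m=\left(\frac{(-1)^{k+1}k!\,\log(2\alpha/\delta)}{F^{(k)}(B)\,m}\right)^{1/k}.$$

If $F(B-\eta)=1$ for some $\eta>0$, then $F$ is constant near $B$ and all its derivatives there vanish. The assumption of [1] therefore implies (H). Moreover, $\gamma\le1$ and the two additional terms in (3) are nonnegative, so (2) implies (3). The same holds if $b_m$ is placed under the square root.

### 4.3 Comparison with the existing proof

The proof in [1] also splits the error at $B$ and uses the formula $F^m$ for the distribution of a maximum. It bounds $\mathcal M_{\mathcal S,\mathcal R}-B$ through $\sup_x|g_{\mathcal R}(x)-g_{\hat{\mathcal R}}(x)|$, which calls for McDiarmid's inequality and Rademacher symmetrization. It then obtains an extreme value limit from a Taylor expansion of $F$ and inverts it. We replace the first part by Hoeffding's inequality at one point, and the second by the fact that $q^m\to0$ for $0\le q<1$.

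The closest precedents for the one-point step concern sample average approximation. Mak, Morton and Wood [4] use the optimistic bias of a sampled optimal value. Guigues, Juditsky and Nemirovski [5, Proposition 1, (5)] give a corresponding one-sided tail bound with no complexity term. Our contribution is to observe that this easy direction is the only one needed here.

The threshold $m_0$ in Theorem C may be larger than that of [1], because it absorbs $b_m$. Lemma B recovers (3) without this cost. Take $u=\gamma^{-1}\sqrt{2\log(2/\delta)/r}$ and $\eta=b_m$. The first term of (1) is then $\delta/2$. The second is the probability that the threshold in [1] is chosen to bring down to $\delta/2$. Thus (3) holds, without its Rademacher term, at every sample size for which the original argument establishes it.

## 5 Conclusions and future perspectives

We derived the transfer theorem of [1] from one pointwise inequality, and its estimation theorem from concentration at one point. The second proof shows that, for a fixed similarity, an upper confidence bound on the worst margin term needs neither a complexity term nor differentiability of the loss distribution.

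As in [1], the similarity is fixed before the samples are drawn. If it is learned from those same samples, the witness point becomes data dependent and our argument no longer applies directly. It would be interesting to determine how much uniformity that case requires.

# Supplementary material

## 1 Proof from Section 3

**Proof of Theorem A.** Write $\ell_i=\ell_{\mathcal R_i}$ and $h=\min(\ell_1,\ell_2)$. Since $|K|\le1$, we have $|g_{\mathcal R_1}-g_{\mathcal R_2}|\le d_1(\mathcal R_1,\mathcal R_2)$ everywhere, so $\ell_2\le h+\epsilon''$. Together with $t\le s+(t-s)_+$ and $0\le h\le\ell_1$, this gives
$$t\,\ell_2\le s\,\ell_1+t\,\epsilon''+(t-s)_+h.$$
Integrating against $\mu$ yields
$$\mathcal E_{\mathcal T,\mathcal R_2}\le\epsilon+\epsilon''+\mathbb E_\mu[(t-s)_+h].$$
The first claim follows because $h\le[\ell_i>0]\,\mathcal M_{\mu,\mathcal R_j}$ on $\operatorname{supp}\mu$.

For the second, $h\le[\ell_i>0]\sqrt{\ell_j\ell_1}$, so Cauchy–Schwarz gives
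$$\mathbb E_\mu[(t-s)_+h]=\mathbb E_{\mathcal S}\Big[\Big(\frac{d\mathcal T}{d\mathcal S}-1\Big)_+h\Big]\le\sqrt{d^{(i)}_{\chi^2_+,\gamma}\,\mathbb E_{\mathcal S}[\ell_j\ell_1]}\le\sqrt{d^{(i)}_{\chi^2_+,\gamma}\,\mathcal M_{\mathcal S,\mathcal R_j}\,\epsilon}.\qquad\square$$

## 2 Proofs from Section 4

**Proof of Lemma B.** The event in (1) forces either $\mathcal M_{\hat{\mathcal S},\hat{\mathcal R}}\le B-\eta$ or $\mathcal M_{\mathcal S,\mathcal R}>B+u$. Conditionally on the landmarks, the first has probability $F(B-\eta)^m$.

For the second, let $0<v<u$. Before sampling, fix $x^*\in\operatorname{supp}\mathcal S$, with label $y^*$, such that $\ell_{\mathcal R}(x^*)\ge\mathcal M_{\mathcal S,\mathcal R}-(u-v)$. Since $B\ge\ell_{\hat{\mathcal R}}(x^*)$, the second event implies $\ell_{\mathcal R}(x^*)-\ell_{\hat{\mathcal R}}(x^*)>v$. The loss is nonincreasing and $\frac1\gamma$-Lipschitz in the signed margin, so this in turn implies
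$$\frac1r\sum_{i=1}^r y^*y_i'K(x^*,x_i')-y^*g_{\mathcal R}(x^*)>\gamma v.$$
The summands are i.i.d. in $[-1,1]$ with mean $y^*g_{\mathcal R}(x^*)$. By Hoeffding's inequality, the second event has probability at most $e^{-r\gamma^2v^2/2}$. Let $v\uparrow u$. $\square$

**Proof of Theorem C.** Set $\eta=1/(5r\gamma)$. By (H) and bounded convergence, there is an $m_0$ such that $\mathbb E[F(B-\eta)^m]\le\frac12e^{-2r}$ for all $m\ge m_0$.

Let $a=\gamma^{-1}\sqrt{2\log(2/\delta)/r}$, and note that $a>1/(\gamma\sqrt r)>\eta$. If $a\ge2/\gamma$, then (2) always holds, because losses differ by at most $2/\gamma$. Otherwise $\delta>2e^{-2r}$ and $(a-\eta)^2\ge a^2-4\eta/\gamma$. Lemma B with $u=a-\eta$ then bounds the probability that (2) fails by
$$e^{-r\gamma^2a^2/2}\,e^{2r\gamma\eta}+\frac12e^{-2r}\le\frac\delta2\,e^{2/5}+\frac\delta4<\delta,$$
since $e^{2/5}<3/2$. $\square$
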